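# Robust Duality for Every Nominal Constraint under Operator Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a decision passes through an uncertain linear operator before it enters the constraints, then all constraints share one uncertain parameter and robust duality can fail. We determine the weak-operator compact sets of operators between Banach spaces for which robust duality holds for every finite linear inequality system satisfying a Slater condition. They fall into three types, and systems of two inequalities suffice to recognize them. For convex uncertainty sets that are symmetric about zero, we also study the worst ratio of the dual and primal values for linear objectives. We prove a dimension-free stability theorem, with sharp exponent, for ratios close to one. In finite dimensions, we show that the ratio is finite exactly when the sets of possible outputs are, up to a constant factor, sums of segments whose directions come from one finite list. The classification is applied to best approximation in $L^2[0,1]$.

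**Keywords.** Robust duality, constraint qualification, operator uncertainty, duality gap, best approximation.

## 1 Introduction

Let $X$ and $Z$ be real Banach spaces and let $\mathcal U$ be a nonempty set of bounded linear operators from $X$ to $Z$, compact in the weak operator topology. We study the family of problems

$$\{(P_T)\}_{T\in\mathcal U}:\qquad \Big\{\min_{x\in X}\{f(x):\langle a_i,Tx\rangle\le\beta_i,\ i=1,\dots,m\}\Big\}_{T\in\mathcal U},$$

where $f:X\to\mathbb R$ is convex and continuous. The *nominal system* $(a_i,\beta_i)\in Z^*\times\mathbb R$, $i=1,\dots,m$, is known, while the operator $T$ is uncertain. The robust counterpart and the optimistic dual are

$$(RP)\qquad \inf_{x\in X}\{f(x):\langle a_i,Tx\rangle\le\beta_i\ \ \forall T\in\mathcal U,\ i=1,\dots,m\},$$

$$(ODP)\qquad \sup_{(T,\lambda)\in\mathcal U\times\mathbb R^m_+}\ \inf_{x\in X}\Big\{f(x)+\sum_{i=1}^m\lambda_i(\langle a_i,Tx\rangle-\beta_i)\Big\}.$$

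*Robust duality* means that, whenever $(RP)$ has a solution, $(ODP)$ has a solution with the same value.

This principle goes back to Beck and Ben-Tal [1]; see also [8, 12]. Boţ, Jeyakumar and Li [4] showed that it holds for all linear objectives if and only if their Robust Basic Constraint Qualification $(RBCQ)$ holds. For best approximation under a Slater condition, they verified $(RBCQ)$ when each inequality has its own convex compact uncertainty set. Further characterizations are given in [6]. These characterizations concern one given family of constraints. However, $\mathcal U$ describes a device, which may be used with many different constraints. We therefore ask:

*For which sets $\mathcal U$ does $(RBCQ)$ hold for every nominal system that makes $(RP)$ strictly feasible?*

We call such sets *universal*. To see that convexity is not the answer, take the problem with an uncertain gain $u\in[1,2]$,

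$$\min\{\tfrac12(x_1^2+x_2^2):\ ux_1\ge1,\ u(x_1-x_2)\le1\}.$$

Its robust solution is $(1,\frac12)$, with value $\frac58$. For fixed $u$ the solution is $(\frac1u,0)$, so the value of $(ODP)$ is $\frac12$. In contrast, the nonconvex set of all rotations of the plane is universal.

Our first aim is a complete classification. A set is universal in three situations only:

- it consists of one operator, or lies on a segment $[0,T_0]$ and contains both ends;
- all its operators factor through one linear functional;
- the closed convex hulls of the output sets $\mathcal Ux=\{Tx:T\in\mathcal U\}$ are nonnegative multiples of one set containing zero, and an attainment condition holds which is automatic for convex $\mathcal U$.

Our second aim is to decide when robust duality holds up to a constant factor, for linear objectives and convex sets with $\mathcal U=-\mathcal U$. In finite dimensions the answer has a simple geometric form. Exact duality forbids the sets $\mathcal Ux$ to change shape. Duality up to a constant allows them to stretch, but only along finitely many fixed directions.

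Section 2 collects the tools. Section 3 proves the classification, extends it to conical constraints for strongly compact $\mathcal U$, and counts the parameters that a symmetric universal set needs. Section 4 treats duality up to a constant factor, and Section 5 treats best approximation.

## 2 Preliminaries: Worst-Case Functions

We write $\partial h(x)$ for the subdifferential of a convex function, $h'(x;v)$ for its right directional derivative and $N_A(x)$ for the normal cone of a convex set. The standard calculus rules that we use can be found in [11].

By the uniform boundedness principle, $\mathcal U$ is norm bounded. For $a\in Z^*$ and $x\in X$ put

$$h_a(x):=\max_{T\in\mathcal U}\langle a,Tx\rangle,\qquad \mathcal U^*a:=\{T^*a:T\in\mathcal U\},$$

and let $\mathcal U_a(x)$ be the set of operators attaining the maximum. The function $(a,x)\mapsto h_a(x)$ is norm continuous and sublinear in each variable. Hence

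$$\{T^*a:T\in\mathcal U_a(x)\}\subseteq\partial h_a(x)=\{\xi\in X^*:\xi\le h_a,\ \langle\xi,x\rangle=h_a(x)\}.\tag{1}$$

The set $\mathcal U^*a$ is weak\* compact, so by separation

$$\mathcal U^*a=\{\xi\in X^*:\xi\le h_a\}\quad\text{if $\mathcal U$ is convex}.\tag{2}$$

It is also clear that

$$\mathcal U_a(x)\cap\mathcal U_b(x)\ne\emptyset\iff h_{a+b}(x)=h_a(x)+h_b(x).\tag{3}$$

The feasible set of $(RP)$ is $A=\{x:h_{a_i}(x)\le\beta_i,\ i=1,\dots,m\}$. We speak of a *Slater system* if some $x'$ satisfies all these inequalities strictly. In that case

$$N_A(x)=\sum_{i:\,h_{a_i}(x)=\beta_i}\mathbb R_+\partial h_{a_i}(x)\qquad\forall x\in A.\tag{4}$$

For our family, the qualification of [4] reads as follows.

$(RBCQ)$ For all $x\in A$ and $x^*\in N_A(x)$ there are $T\in\mathcal U$ and $\lambda\in\mathbb R^m_+$ with $x^*=\sum_i\lambda_iT^*a_i$ and $\lambda_i(\langle a_i,Tx\rangle-\beta_i)=0$ for all $i$.

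By [4, Theorem 5 and Remark 1], $(RBCQ)$ is equivalent to robust duality for all continuous linear $f$, and also to robust duality for all continuous convex $f$.

We will use a familiar fact from linear algebra.

(LD) *Suppose that $Tx$ and $T'x$ are linearly dependent for every $x$. If $T$ has rank at least two, then $T'\in\mathbb RT$. If both operators have rank one, they have the same range.*

For the first claim, write $T'x=\tau(x)Tx$ outside $\ker T$. Comparison with $x+y$ gives $\tau(x)=\tau(y)$ whenever $Tx$ and $Ty$ are independent, so $\tau$ is constant. For the second, take $x$ outside both kernels.

The last result of this section extracts from $(RBCQ)$ a condition on the vectors

$$e_a(x;v):=(h_a(x),h_a'(x;v))\in\mathbb R^2.$$

**Proposition 1** *Assume that $(RBCQ)$ holds for every Slater system with $m=2$. If $e_a(x;v)$ and $e_b(x;v)$ are linearly independent, then $\mathcal U_a(x)\cap\mathcal U_b(x)\neq\emptyset$.*

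**Proof.** A convex function on $\mathbb R$ has a right-continuous right derivative and is differentiable outside a countable set. So the hypothesis persists at $x+tv$ for small $t>0$, while by (3) the conclusion passes to limits. We may thus assume that $t\mapsto h_a(x+tv)$ and $t\mapsto h_b(x+tv)$ are differentiable at $0$.

The map $\pi(\xi)=(\langle\xi,x\rangle,\langle\xi,v\rangle)$ then equals $e_a:=e_a(x;v)$ on $\partial h_a(x)$ and $e_b:=e_b(x;v)$ on $\partial h_b(x)$. By independence, some $w\in\operatorname{span}\{x,v\}$ satisfies $h_a'(x;w)=h_b'(x;w)=-1$. Hence $(a,h_a(x))$, $(b,h_b(x))$ is a Slater system.

Take $\xi_1\in\partial h_a(x)$ and $\xi_2\in\partial h_b(x)$. By (4) and $(RBCQ)$,

$$\xi_1+\xi_2=\lambda_1T^*a+\lambda_2T^*b,$$

where $T\in\mathcal U_a(x)$ if $\lambda_1>0$ and $T\in\mathcal U_b(x)$ if $\lambda_2>0$. If $\lambda_2=0$, applying $\pi$ gives $e_a+e_b=\lambda_1e_a$, which is impossible. Likewise $\lambda_1\neq0$. ■

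## 3 Uncertainty Sets for Universal Robust Duality

We introduce three types of uncertainty sets.

**Type I.** For some operator $T_0$, either $\mathcal U=\{T_0\}$ or $\{0,T_0\}\subseteq\mathcal U\subseteq\{\tau T_0:0\le\tau\le1\}$.

**Type II.** There is $\ell\in X^*$ such that every $T\in\mathcal U$ vanishes on $\ker\ell$.

**Type III.** There are continuous sublinear functions $p:Z^*\to\mathbb R_+$ and $q:X\to\mathbb R_+$ such that, for all $a$ and $x$,

$$h_a(x)=p(a)q(x),\tag{5}$$

$$p(a)\,\partial q(x)\subseteq\mathcal U^*a\quad\text{whenever }q(x)>0.\tag{6}$$

By (1) and (2), condition (6) follows from (5) if $\mathcal U$ is convex, or if $q$ is Gâteaux differentiable wherever it is positive. We start with sufficiency.

**Theorem 2** *Every set of type I, II or III is universal.*

**Proof.** Fix a Slater system and $x\in A$. We may assume that $h_{a_i}(x)=\beta_i$ for some $i$, since otherwise $N_A(x)=\{0\}$.

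For type I, note that $0\in\mathcal U$ forces all $\beta_j$ to be positive. So in both alternatives $A$ is the feasible set of $(P_{T_0})$, and $(RBCQ)$ holds with $T=T_0$.

For type II, every subgradient occurring in (4) is a multiple of $\ell$ and is negative at $x'-x$. Thus $N_A(x)$ is a single ray. It is generated by $T^*a_i$ for any $T\in\mathcal U_{a_i}(x)$.

For type III, all $\beta_j$ are positive. Hence $p(a_i)>0$, $q(x)>0$ and $N_A(x)=\mathbb R_+\partial q(x)$. For $\xi\in\partial q(x)$, condition (6) gives $T\in\mathcal U$ with $T^*a_i=p(a_i)\xi$. Then $\langle a_i,Tx\rangle=p(a_i)q(x)=\beta_i$, as required. ■

The next theorem shows that the list is complete.

**Theorem 3** *The following statements are equivalent:*

(i) *$\mathcal U$ is universal.*

(ii) *$(RBCQ)$ holds for every Slater system with $m=2$.*

(iii) *$\mathcal U$ is of type I, II or III.*

**Proof.** Only "(ii) ⇒ (iii)" remains. We distinguish two cases.

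*Case 1: some pair $e_{a_1}(x;v)$, $e_{a_2}(x;v)$ is linearly independent.* After moving $x$ slightly along $v$, both functions $t\mapsto h_{a_i}(x+tv)$ are differentiable at $0$. For $t>0$ we have

$$\frac{h_a(y)-h_a(y-tv)}t\le h_a'(y;v)\le\frac{h_a(y+tv)-h_a(y)}t,$$

so $(a,y)\mapsto e_a(y;v)$ is continuous at $(a_1,x)$ and $(a_2,x)$. Hence there is an open neighbourhood $O$ of $x$ such that $e_{b_1}(y;v)$ and $e_{b_2}(y;v)$ are independent for all $y\in O$ and all $b_i$ close to $a_i$. We claim that

$$h_c(y)\,h_{-c}(y)\,\big(h_c(y)+h_{-c}(y)\big)=0\qquad\forall y\in O,\ c\in Z^*.\tag{7}$$

Suppose that all three factors are nonzero. Then $\mathcal U_c(y)$ and $\mathcal U_{-c}(y)$ are disjoint. By Proposition 1, the nonzero vectors $e_c(y;v)$ and $e_{-c}(y;v)$ span the same line $\Lambda$.

Choose $b_i\in a_i+\mathbb Rc$ close to $a_i$ such that the convex function $s\mapsto h_{b_i+sc}(y)$ is differentiable at $0$. Then $\langle c,Ty\rangle$ has the same value for all $T\in\mathcal U_{b_i}(y)$. So $\mathcal U_{b_i}(y)$ is disjoint from at least one of $\mathcal U_c(y)$ and $\mathcal U_{-c}(y)$. Proposition 1 gives $e_{b_i}(y;v)\in\Lambda$ for $i=1,2$. This contradiction proves (7).

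Let $T,T'\in\mathcal U$ and $y\in O$. If $Ty$ and $T'y$ were independent, a functional $c$ with $\langle c,Ty\rangle=1$ and $\langle c,T'y\rangle=-1$ would violate (7). Linear dependence of $Ty$ and $T'y$ is expressed by the vanishing of quadratic forms in $y$, so it extends from $O$ to $X$. Thus (LD) applies.

If some $T_1\in\mathcal U$ has rank at least two, then $\mathcal U=\Theta T_1$ with $\Theta\subseteq\mathbb R$ compact. Choose $y\in O$ and $c$ with $\langle c,T_1y\rangle=1$. By (7), either $\max\Theta=0$, or $\min\Theta=0$, or $\Theta$ is a singleton. So $\mathcal U$ is of type I.

Otherwise all ranges lie in one line $\mathbb Rz_0$. The independence of $e_{a_1}(y;v)$ and $e_{a_2}(y;v)$ forces $\langle a_1,z_0\rangle\langle a_2,z_0\rangle<0$. By Proposition 1, for each $y\in O$ one operator both maximizes and minimizes $\langle a_1,Ty\rangle$. All operators therefore agree on $O$, and $\mathcal U$ is a singleton.

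*Case 2: $e_a(x;v)$ and $e_b(x;v)$ are always linearly dependent.* Along every segment in the open set $\{h_a\ne0\}$, the quotient $h_b/h_a$ has zero right derivative. Hence

$$h_b/h_a\ \text{ is constant on each connected component of }\{h_a\neq0\}.\tag{8}$$

If such a component is a half-space $\{\ell>0\}$, then all $h_b$ vanish on $\ker\ell$ by continuity, and $\mathcal U$ is of type II. Assume from now on that no component is such a half-space, and that $\mathcal U\ne\{0\}$.

First, $h_a\ge0$ for all $a$. Otherwise the open convex cone $G=\{h_a<0\}$ is a component. On $G$ we have $h_{-a}\ge-h_a>0$, so by (8) the convex function $h_{-a}$ is a negative multiple of $h_a$ there. Hence $h_a$ is affine on $G$, and by homogeneity $h_a=-\ell$ on $G$ for some $\ell\in X^*$. Since $\ell$ vanishes on the boundary of $G$, we obtain $G=\{\ell>0\}$, which was excluded.

Second, if $h_a\not\equiv0$, then $\{h_a>0\}$ is connected. Its complement $D_a$ is a closed convex cone and is not a hyperplane. If $D_a$ is a subspace, the claim is clear. Otherwise choose $w\in D_a$ with $-w\notin D_a$. The segment from any $x\notin D_a$ to $-w$ avoids $D_a$.

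Third, if $h_a,h_b\not\equiv0$, then $\{h_a>0\}$ and $\{h_b>0\}$ intersect. Otherwise $D_a\cup D_b=X$. Each of these cones lies in a closed half-space, so they would be opposite half-spaces, which was excluded.

These three facts and (8) show that all nonzero functions $h_a$ are positive multiples of one of them, say $q$. This is (5).

Condition (6) is trivial if $p(a)=0$. If $p(a)q(x)>0$, apply (ii) to two copies of $(a,h_a(x))$, with Slater point $0$. Every $\xi\in p(a)\partial q(x)$ then has the form $\lambda T^*a$ with $T\in\mathcal U_a(x)$. Evaluation at $x$ gives $\lambda=1$. So $\mathcal U$ is of type III. ■

**Remark 1** If $\mathcal U=-\mathcal U$, then type I means $\mathcal U=\{0\}$, and type II implies (5) with $q=|\ell|$. Thus a convex set with $\mathcal U=-\mathcal U$ is universal if and only if (5) holds. For example, the box $\{T:|T_{ij}|\le\rho_{ij}\}$ is universal exactly when the nonnegative matrix $(\rho_{ij})$ has rank at most one. Nonconvex examples of type III are the compact groups of orthogonal matrices that act transitively on the sphere.

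Under a stronger compactness assumption, which is automatic in finite dimensions, universality extends to the conical constraints of [4].

**Corollary 4** *Let $\mathcal U$ be universal and compact in the strong operator topology. Let $S\subseteq X$ be convex, let $C\neq Y$ be a closed convex cone with nonempty interior in a Banach space $Y$, and let $g:Z\to Y$ be continuous and $C$-convex. Assume that some $x'\in S$ satisfies $g(Tx')\in-\operatorname{int}C$ for all $T\in\mathcal U$, and put $A=\{x\in S:g(Tx)\in-C\ \forall T\in\mathcal U\}$.*

*Then the qualification $(RBCQ)$ of [4] holds for the family $g\circ T$. That is, for $x\in A$ and $x^*\in N_A(x)$ there are $T\in\mathcal U$ and $y^*$ in the dual cone of $C$ such that $\langle y^*,g(Tx)\rangle=0$ and $x$ minimizes $\langle y^*,g(T\cdot)\rangle-x^*$ over $S$.*

**Proof.** Fix $e\in\operatorname{int}C$. The functions

$$\gamma(z)=\min\{t:g(z)\in te-C\},\qquad\Gamma(x)=\max_{T\in\mathcal U}\gamma(Tx)$$

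are convex and continuous, and $\Gamma(x')<0$. Put $A_T=\{y:\gamma(Ty)\le0\}$. By the classical multiplier rule under Slater's condition, it suffices to find $T$ with $x^*\in N_S(x)+N_{A_T}(x)$.

This is immediate if $\Gamma(x)<0$. It is also immediate for type I, where $\{\Gamma\le0\}=A_{T_0}$. So let $\Gamma(x)=0$. Then $N_A(x)=N_S(x)+\mathbb R_+\partial\Gamma(x)$, and $\partial\Gamma(x)$ is the weak\* closed convex hull of the functionals $T^*a$ with $\gamma(Tx)=0$ and $a\in\partial\gamma(Tx)$. For each such pair, the subgradient inequality gives

$$h_a(x')<h_a(x)=\langle a,Tx\rangle=\max\{\langle a,z\rangle:\gamma(z)\le0\}.\tag{9}$$

For type II, all these functionals $T^*a$ therefore generate the same ray, and each lies in the corresponding $N_{A_T}(x)$.

For type III, (9) gives $p(a)q(x)>0$, and all these functionals lie in the weak\* closed convex cone $\mathbb R_+\partial q(x)$. Fix one such $a$. By (6), every element of this cone equals $\lambda T_1^*a$ with $\lambda\ge0$ and $T_1\in\mathcal U_a(x)$. By (9) it belongs to $N_{A_{T_1}}(x)$. ■

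We next count parameters. Let $r*n$ be the least $d$ for which there are real bilinear forms $B_1,\dots,B_d$ on $\mathbb R^r\times\mathbb R^n$ with

$$\|a\|_2^2\,\|x\|_2^2=\sum_{l=1}^dB_l(a,x)^2.$$

Let $r\circ n$ be the least $d$ such that $(s+t)^d$ lies in the ideal $(s^r,t^n)$ of $\mathbb F_2[s,t]$. We use three known results.

- A bilinear map $\mathbb R^r\times\mathbb R^n\to\mathbb R^d$ without zero divisors requires $d\ge r\circ n$ (Hopf and Stiefel; see [10, Chapter 12]).
- If $\min\{r,n\}\le8$, then $r*n=r\circ n$ (see [10, Chapter 12]).
- For an absolute constant $c_1$, there is a subspace $K\subseteq\mathbb R^{r\times n}$ of codimension at most $c_1(r+n)$ such that every rank-one matrix $M$ minimizes the nuclear norm over $M+K$ (combine [5, Theorem 2.3] and [9, Theorem 3.3]).

**Corollary 5** *Consider the convex universal sets $\mathcal U=-\mathcal U\subseteq\mathbb R^{r\times n}$ whose elements have no common nonzero null vector and whose ranges span $\mathbb R^r$. Let $d=\dim\operatorname{span}\mathcal U$.*

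(i) *If $\mathcal U$ is a polytope, then $d=rn$.*

(ii) *The least value of $d$ among ellipsoids is $r*n$.*

(iii) *The least value of $d$ overall lies between $r\circ n$ and $c_1(r+n)$. It equals $r\circ n$ if $\min\{r,n\}\le8$.*

**Proof.** By Remark 1, these are the symmetric convex compact sets that satisfy (5) with norms $p$ and $q$.

(i) Here $p$ and $q$ are polyhedral. Let $z$ and $\ell$ be vertices of $\partial p(0)$ and $\partial q(0)$. On a nonempty open set of pairs $(a,x)$ we have $h_a(x)=\langle a,z\rangle\langle\ell,x\rangle$. On a smaller open set this equals $\langle a,Tx\rangle$ for a single vertex $T$ of $\mathcal U$. Hence $z\ell^\top\in\mathcal U$, and these matrices span $\mathbb R^{r\times n}$.

(ii) For $\mathcal U=\{\sum_lu_lT_l:\|u\|_2\le1\}$, condition (5) reads $\sum_l\langle a,T_lx\rangle^2=p(a)^2q(x)^2$. Then $p^2$ and $q^2$ are positive definite quadratic forms. Up to linear changes of variables, this is the identity defining $r*n$.

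(iii) If $T_1,\dots,T_d$ is a basis of $\operatorname{span}\mathcal U$, the bilinear map $(\langle a,T_lx\rangle)_l$ has no zero divisors. This gives the lower bound, and (ii) gives the equality case. For the upper bound, let $\mathcal U$ be the spectral-norm unit ball of $K^\perp$. By duality, $h_a(x)$ is the least nuclear norm on $ax^\top+K$, which is $\|a\|_2\|x\|_2$. ■

**Remark 2** The closest question of this kind known to us is that of Grand-Clément, Si and Wang [7]. They characterize the uncertainty sets of robust Markov decision processes that are compatible with dynamic programming for all rewards, through the existence of common optimizers. Common maximizers also appear in Proposition 1. For types II and III, however, robust duality holds even when the active constraints have no common worst case.

## 4 Robust Duality up to a Constant Factor

In this section $\mathcal U\ne\{0\}$ is convex and $\mathcal U=-\mathcal U$. Then $h_a(x)$ is a seminorm in each variable, and every Slater system can be scaled so that all $\beta_i=1$. For $f=-x^*$, the values of $(RP)$ and $(ODP)$ are $-V_P$ and $-V_D$, where

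$$V_P=\sup_{x\in A}\langle x^*,x\rangle\ \le\ V_D=\inf\Big\{\sum_i\lambda_i:\ x^*=\sum_i\lambda_iT^*a_i,\ \lambda\ge0,\ T\in\mathcal U\Big\}.$$

By compactness, the infimum is attained when it is finite. Also, $V_P=0$ only if $x^*=0$. Let $\kappa(\mathcal U)\in[1,\infty]$ be the supremum of $V_D/V_P$ over all nominal systems and all $x^*$ with $0<V_P<\infty$.

**Lemma 6** (i) *Let $a=\sum_i\lambda_ia_i$ with $\lambda\ge0$ and $\sum_i\lambda_i\le1$. If $L>0$ and $h_{a_i}\le Lh_a$ for all $i$, then $V_D\le LV_P$.*

(ii) *If $\kappa(\mathcal U)<\infty$, then for all $a,b\in Z^*$ and $T\in\mathcal U$ there is $s\in[0,1]$ such that*

$$|\langle b,Ty\rangle|\le2\kappa(\mathcal U)\,h_{a+sb}(y)\qquad\forall y\in X.$$

**Proof.** (i) Assume $V_P<\infty$. Since $\{Lh_a\le1\}\subseteq A$, homogeneity gives $x^*\le LV_Ph_a$. By (2), $x^*\in LV_P\,\mathcal U^*a$.

(ii) Take $a_1=a$, $a_2=a+b$ and $x^*=T^*b$. By symmetry $V_P\le2$. Hence $T^*b=\lambda T_1^*(a+sb)$ for some $T_1\in\mathcal U$, $s\in[0,1]$ and $0\le\lambda\le2\kappa(\mathcal U)$. ■

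We measure the distance from (5) by a cross ratio, as in Birkhoff's theory of positive kernels. Let $\theta(\mathcal U)\ge1$ be the least constant such that

$$h_a(x)h_b(y)\le\theta(\mathcal U)\,h_a(y)h_b(x)\qquad\forall a,b\in Z^*,\ x,y\in X,$$

with $\theta(\mathcal U)=\infty$ if there is none. By Remark 1, $\mathcal U$ is universal exactly when $\theta(\mathcal U)=1$. The next theorem makes this quantitative, with constants independent of $X$ and $Z$. We have not tried to optimize them.

**Theorem 7** *One has $\kappa(\mathcal U)\le\theta(\mathcal U)$. Conversely, if $\kappa(\mathcal U)\le1+\varepsilon$ with $0<\varepsilon\le10^{-11}$, then*

$$\log\theta(\mathcal U)\le2\cdot10^5\sqrt\varepsilon.$$

*The exponent $1/2$ cannot be improved, even for $2\times2$ matrices.*

**Proof.** Let $\theta(\mathcal U)<\infty$ and fix $x_0$ with $\mathcal Ux_0\ne\{0\}$. Then $h_a(x_0)=0$ implies $h_a\equiv0$. If $i$ maximizes $h_{a_i}(x_0)$, it follows that $h_{a_j}\le\theta(\mathcal U)h_{a_i}$ for all $j$. Lemma 6(i) gives the first claim.

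For the converse, put $\delta=\sqrt\varepsilon$.

*Step 1.* We show that if $h_a(x)=h_b(x)=1$, $h_{a-b}(x)\le\frac14$ and $h_a(v),h_b(v)\le\frac18$, then

$$|\log h_a(x+v)-\log h_b(x+v)|\le6\delta.\tag{10}$$

Write $x_t=x+tv$, $\varphi(t)=h_a(x_t)$ and $\psi(t)=h_b(x_t)$. These functions are convex and $\frac18$-Lipschitz. Fix $t\in[0,1]$ at which both are differentiable, and put $\hat a=a/\varphi(t)$ and $\hat b=b/\psi(t)$. Then

$$h_{\hat a-\hat b}(x_t)\le\frac{h_{a-b}(x_t)+|\varphi(t)-\psi(t)|}{\varphi(t)}\le\frac{1/2+1/4}{7/8}<1.$$

Consider the system $\hat a,-\hat b$ and $x^*=\frac12(\xi_1+\xi_2)$, where $\xi_1\in\partial h_{\hat a}(x_t)$ and $\xi_2\in\partial h_{\hat b}(x_t)$. Here $V_P=1$. So $x^*=T^*(\lambda_1\hat a-\lambda_2\hat b)$ with $\lambda\ge0$ and $\lambda_1+\lambda_2\le1+\varepsilon$.

Suppose that $\lambda_1\ge\lambda_2$. Evaluation at $x_t$ gives $1\le\lambda_2h_{\hat a-\hat b}(x_t)+\lambda_1-\lambda_2\le\lambda_1$. Consequently

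$$x^*\le h_{\hat a}+\varepsilon\max\{h_{\hat a},h_{\hat b}\}.$$

Evaluating this at $x_t\pm\delta v$, we obtain

$$\pm\frac\delta2\Big(\frac{\psi'(t)}{\psi(t)}-\frac{\varphi'(t)}{\varphi(t)}\Big)\le\frac{\varphi(t\pm\delta)-\varphi(t)\mp\delta\varphi'(t)}{\varphi(t)}+2\varepsilon.$$

The two numerators on the right are nonnegative, and their sum is $\Delta\varphi(t):=\varphi(t+\delta)+\varphi(t-\delta)-2\varphi(t)$. If $\lambda_2\ge\lambda_1$, the roles of $\varphi$ and $\psi$ are exchanged. In both cases

$$\big|(\log\varphi-\log\psi)'(t)\big|\le\frac2\delta\Big(\frac87\big(\Delta\varphi(t)+\Delta\psi(t)\big)+2\delta^2\Big).$$

By the Lipschitz bound,

$$\int_0^1\Delta\varphi=\int_0^\delta\big(\varphi(1+s)-\varphi(1+s-\delta)-\varphi(s)+\varphi(s-\delta)\big)ds\le\frac{\delta^2}4,$$

and the same holds for $\psi$. Integration gives (10).

*Step 2.* We use the following fact twice. If $N$ is a seminorm and $N(u)=N(w)=1$, then, after replacing $w$ by $-w$ if necessary, $N\ge\frac13$ on $[u,w]$. Indeed, we may assume $N(u+w)\ge1$. For $s\le\frac12$, the triangle inequality then gives $N((1-s)u+sw)\ge\max\{s,1-2s\}$, and the case $s\ge\frac12$ is symmetric.

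Let $h_a(x)=h_b(x)=1$ and $h_a(v),h_b(v)\le\frac1{24}$. Apply the fact to the seminorm $c\mapsto h_c(x)$ and the pair $a,b$. Divide the resulting segment into $48$ equal parts and normalize the division points. Consecutive normalized points are at distance at most $2\cdot3\cdot\frac2{48}=\frac14$, and each of them satisfies $h_c(v)\le\frac18$. So Step 1 applies $48$ times. After rescaling $a$ and $b$, we conclude that $\Phi=\log(h_a/h_b)$ satisfies

$$|\Phi(x+v)-\Phi(x)|\le288\,\delta\tag{11}$$

whenever $h_a(x),h_b(x)>0$, $h_a(v)\le h_a(x)/24$ and $h_b(v)\le h_b(x)/24$.

*Step 3.* Let $h_a,h_b\not\equiv0$. Choose $x$ where both are positive, and rescale so that $h_a(x)=h_b(x)=1$. Put $N=\max\{h_a,h_b\}$ and let $N(y)=1$. We may assume that $N\ge\frac13$ on $[x,y]$.

Divide $[x,y]$ into $288$ equal steps $v$, so that $N(v)\le\frac1{144}$. At a division point with $|\Phi|\le\log2$, both $h_a$ and $h_b$ are at least $\frac16$, so (11) applies. Since $288^2\delta<\log2$, induction shows that $h_a(y),h_b(y)>0$ and $|\Phi(y)|\le288^2\delta$. Hence $\log\theta(\mathcal U)\le2\cdot288^2\delta<2\cdot10^5\delta$.

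*Sharpness.* For $0<\tau\le1$, take the ellipsoid of $2\times2$ matrices with

$$h_a(x)^2=\|a\|_2^2\|x\|_2^2+\tau\langle a,e_1\rangle^2\langle x,e_1\rangle^2,$$

where $e_1,e_2$ is the standard basis. Testing with $e_1$ and $e_2$ gives $\theta(\mathcal U)\ge\sqrt{1+\tau}$.

In a problem with $0<V_P<\infty$ the set $A$ is compact. By scaling, assume that $V_P=1$ is attained at a unit vector $x$. Each active $h_{a_i}^2$ is a quadratic form within $O(\tau)$ of $\|\cdot\|_2^2$. By (4), $x^*$ is a convex combination of the active gradients $\xi_i=\nabla h_{a_i}(x)$. Fix an active $i$. Then $x^*=\xi_i+\zeta$ with $\langle\zeta,x\rangle=0$ and $\|\zeta\|_2=O(\tau)$. The vectors $\xi_i$ and $\zeta$ are orthogonal for the norm dual to $h_{a_i}$, so $x^*$ has dual norm $1+O(\tau^2)$. By (2), $\kappa(\mathcal U)\le1+O(\tau^2)$. ■

To decide when $\kappa(\mathcal U)$ is merely finite, we need a lemma on semialgebraic functions. Its idea, that a dominant monomial is insensitive to rescaling the variables, is familiar from tropical geometry. Given an ultrafilter on $\mathbb R^n$, "almost all $x$" refers to a set in the ultrafilter, and $\lim$ denotes the limit along it in $[-\infty,\infty]$.

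**Lemma 8** *Let an ultrafilter on $\mathbb R^n$ and semialgebraic functions $f_1,\dots,f_k:\mathbb R^n\to\mathbb R$ be given. There are real numbers $\sigma_1,\dots,\sigma_k$, with $\sigma_i\ne0$ whenever $\lim|f_i|\in\{0,\infty\}$, that have the following property. For each $s\in\mathbb R$ and $\delta>0$, almost all $x$ admit a point $x_s$ with*

$$|f_i(x_s)-e^{s\sigma_i}f_i(x)|\le\delta|f_i(x)|,\qquad i=1,\dots,k.$$

**Proof.** The signs of the $f_i$ are constant on a semialgebraic set $D$ in the ultrafilter, and we will choose $x_s\in D$. Functions that vanish on $D$ receive $\sigma_i=1$ and are discarded. We may assume that the others are positive on $D$.

Choose a maximal subfamily $t=(t_1,\dots,t_l)$ of the $f_i$ such that every monomial $t^\alpha$ with $\alpha\in\mathbb Q^l\setminus\{0\}$ tends to $0$ or $\infty$. By maximality, for each $i$ there is $\alpha_i\in\mathbb Q^l$ with

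$$\lim f_i/t^{\alpha_i}=L_i\in(0,\infty).$$

Choose $\omega\in\mathbb R^l$ orthogonal to none of the nonzero $\alpha_i$, and put $\sigma_i=\langle\omega,\alpha_i\rangle$. This gives the nonvanishing condition. If $l=0$, take $x_s=x$.

Otherwise write $t^{[s]}=(e^{s\omega_1}t_1,\dots,e^{s\omega_l}t_l)$. In a nonzero real polynomial $P$ in $l$ variables, one monomial in $t$ dominates all the others along the ultrafilter. So $P(t(x))$ and $P(t^{[s]}(x))$ have the same sign for almost all $x$. Consequently, a semialgebraic set that contains $t(x)$ for almost all $x$ also contains $t^{[s]}(x)$ for almost all $x$.

By the Tarski–Seidenberg theorem [3], this applies to the set

$$\{t(y):y\in D,\ |f_i(y)/t(y)^{\alpha_i}-L_i|<\delta'\ \ \forall i\}.$$

Thus, for almost all $x$, there is $x_s\in D$ with $t(x_s)=t^{[s]}(x)$, and both $x$ and $x_s$ satisfy the displayed inequalities. For small $\delta'>0$ this gives the assertion. ■

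**Theorem 9** *Let $X=\mathbb R^n$ and $Z=\mathbb R^r$. The following statements are equivalent:*

(i) $\kappa(\mathcal U)<\infty$.

(ii) *There are $z_1,\dots,z_N\in Z$ and $L\ge1$ such that every $x\in X$ admits numbers $\gamma_1,\dots,\gamma_N\ge0$ with*

$$P_x\subseteq\mathcal Ux\subseteq LP_x,\qquad P_x:=\sum_{j=1}^N[-\gamma_jz_j,\gamma_jz_j].$$

*Moreover,* (ii) *implies $\kappa(\mathcal U)\le3LN^2$.*

**Proof.** The inclusions in (ii) mean that

$$\sum_j\gamma_j|\langle a,z_j\rangle|\le h_a(x)\le L\sum_j\gamma_j|\langle a,z_j\rangle|\qquad\forall a\in Z^*.\tag{12}$$

"(ii) ⇒ (i)." Given a nominal system, let $i(j)$ attain $M_j=\max_i|\langle a_i,z_j\rangle|$. Put $a=\frac1N\sum_jt_ja_{i(j)}$ with $t\in[0,1]^N$. Integrating first over $t_j$ shows that the set of $t$ with $|\langle a,z_j\rangle|<M_j/(3N^2)$ has measure at most $2/(3N)$. So some $t$ avoids all $N$ of these sets. For this $t$, (12) gives $h_{a_i}\le3LN^2h_a$ for all $i$, and Lemma 6(i) applies.

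"(i) ⇒ (ii)." Choose a basis $T_1,\dots,T_d\in\mathcal U$ of $\operatorname{span}\mathcal U$ and put

$$\nu_x(a)=\Big(\sum_l\langle a,T_lx\rangle^2\Big)^{1/2}.$$

Then $\nu_x(a)$ and $h_a(x)$ agree up to constant factors depending only on $\mathcal U$ and this basis. Let $e_1,\dots,e_r$ be a basis of $Z^*$ and $E_k=\operatorname{span}\{e_1,\dots,e_k\}$. We prove the following by induction on $k$.

$(H_k)$ There are finitely many bases of $E_k$ and a constant $C_k$ such that, for each $x$, one of these bases $(b_1,\dots,b_k)$ satisfies

$$\sum_i|t_i|\,\nu_x(b_i)\le C_k\,\nu_x\Big(\sum_it_ib_i\Big)\qquad\forall t\in\mathbb R^k.\tag{13}$$

Together with the triangle inequality, $(H_r)$ yields (12), where the $z_j$ are the vectors of the finitely many dual bases.

Statement $(H_1)$ is trivial. Assume $(H_k)$, and put $H=e_{k+1}+E_k$ and $\mu(x)=\min_{a\in H}\nu_x(a)$. We claim that there are a finite set $F\subseteq H$ and a constant $R$ such that

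$$\min_{b\in F}\nu_x(b)\le R\mu(x)\qquad\forall x\in X.\tag{14}$$

Assume (14) for the moment. Given $x$, extend a basis satisfying (13) by $b_{k+1}\in F$ with $\nu_x(b_{k+1})\le R\mu(x)$. For $a=\sum_{i\le k+1}t_ib_i$ we have $|t_{k+1}|\mu(x)\le\nu_x(a)$. Therefore

$$|t_{k+1}|\,\nu_x(b_{k+1})\le R\nu_x(a),\qquad\nu_x\Big(\sum_{i\le k}t_ib_i\Big)\le(1+R)\nu_x(a),$$

and $(H_{k+1})$ follows.

Suppose now that (14) fails for all $F$ and $R$. Then the sets

$$\{x:\nu_x(b)>R\mu(x)\},\qquad b\in H,\ R>0,$$

have the finite intersection property. Fix an ultrafilter containing all of them. A single basis $(b_1,\dots,b_k)$ satisfies (13) for almost all $x$.

Let $c(x)$ be the minimizer of $\nu_x$ on $H$ with least Euclidean norm. It is a semialgebraic function of $x$. Consider the coordinates of $c(x)-e_{k+1}$ in the basis $(b_i)$. From each coordinate that has a finite limit, subtract this limit. We obtain a fixed point $b\in H$ and semialgebraic functions $c_i$ with

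$$c(x)=b+\sum_{i\le k}c_i(x)b_i,\qquad\lim|c_i|\in\{0,\infty\}.$$

Put $M(x)=\sum_i|c_i(x)|\nu_x(b_i)$. Since $\nu_x(b)\le\mu(x)+M(x)$, the choice of the ultrafilter gives $M(x)>0$ for almost all $x$, and $\lim\mu/M=0$.

Apply Lemma 8 to the functions $c_i$, $\mu$ and $x\mapsto\langle b_i,T_lx\rangle$. Let $\sigma_i\ne0$ be the exponent assigned to $c_i$, and put

$$w(x)=\sum_{i\le k}\sigma_ic_i(x)b_i.$$

By (13), there are an index $l_0$ and a constant $c_0>0$ such that, for almost all $x$,

$$|\langle w(x),T_{l_0}x\rangle|\ge c_0M(x).\tag{15}$$

Let $\eta$ be the reciprocal of a positive integer and let $G=\{0,\eta^2,2\eta^2,\dots,\eta\}$. Since $G$ is finite, we can fix one $x$ that satisfies (15), $M:=M(x)>0$ and $\mu(x)\le\eta^2M$, and for which the points $x_s$ of Lemma 8 exist for all $s\in G$ with $\delta=\eta^2$. In the following estimates the implied constants do not depend on $\eta$, $x$ or $s$.

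Each number $\langle b_i,T_lx_s\rangle$ differs from $\langle b_i,T_lx\rangle$ by a relative error $O(\eta)$. Hence $\nu_{x_s}(b_i)=O(\nu_x(b_i))$ and

$$|\langle w(x),T_{l_0}x_s\rangle|\ge(c_0-O(\eta))M.\tag{16}$$

Also $\mu(x_s)=O(\eta^2M)$. If $|s'-s|\le\eta^2$, then $e^{s\sigma_i}=1+s'\sigma_i+O(\eta^2)$, and so

$$\nu_{x_s}\big(c(x)+s'w(x)\big)\le\mu(x_s)+\sum_i\big|(1+s'\sigma_i)c_i(x)-c_i(x_s)\big|\,\nu_{x_s}(b_i)=O(\eta^2M).\tag{17}$$

On the other hand, Lemma 6(ii), applied to $c(x)$, $\eta w(x)$ and $T_{l_0}$, gives $s'\in[0,\eta]$ with

$$\eta\,|\langle w(x),T_{l_0}y\rangle|\le2\kappa(\mathcal U)\,h_{c(x)+s'w(x)}(y)\qquad\forall y\in X.$$

Take $y=x_s$ with $s\in G$ and $|s-s'|\le\eta^2$. By (16) and (17), $\eta(c_0-O(\eta))\le O(\eta^2)$. This is false for small $\eta$, which proves (14). ■

**Remark 3** The full-block uncertainty sets $\{\sum_kA_k\Delta_kB_k:\|\Delta_k\|\le1\}$, with the spectral norm, have $h_a(x)=\sum_k\|A_k^\top a\|_2\|B_kx\|_2$. They satisfy (ii), with the columns of the $A_k$ as the vectors $z_j$. In particular, the diagonal $2\times2$ contractions have $\kappa<\infty$ and $\theta=\infty$. So some smallness assumption on $\varepsilon$ is necessary in Theorem 7.

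In contrast, $\kappa=\infty$ for the causal filters $Tx=(u_1x_1,\ u_2x_1+u_1x_2)$ with $|u_1|,|u_2|\le1$. For $x=(t,1)$, the set $\mathcal Ux$ contains $(t,1)$ and lies in the strip $|y_1-ty_2|\le t^2$. Condition (ii) would require, for every small $t>0$, a vector $z_j$ whose coordinates have ratio $t+O(t^2)$. No finite list has this property.

**Remark 4** For a given system, $V_P$ and $V_D$ are the gauges of the closed convex hull of a star-shaped set and of that set itself. Bertsimas, Goyal and Lu [2] used a measure of nonconvexity of this kind to compare static and adjustable solutions of packing problems. Theorem 9 determines when the corresponding quantity in our model is bounded over all nominal systems.

## 5 Best Approximation under Operator Uncertainty

Let $X=Z=L^2[0,1]$, and let $\mathcal U$ again be an arbitrary nonempty weak-operator compact set. For a target $y\in L^2[0,1]$, the primal-dual pair becomes

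$$(RP)\qquad\inf_x\Big\{\tfrac12\|x-y\|^2:\int_0^1a_i(t)(Tx)(t)\,dt\le\beta_i\ \ \forall T\in\mathcal U,\ i=1,\dots,m\Big\},$$

$$(ODP)\qquad\sup_{T\in\mathcal U,\ \lambda\ge0}\Big\{\sum_i\lambda_i(\langle a_i,Ty\rangle-\beta_i)-\tfrac12\Big\|\sum_i\lambda_iT^*a_i\Big\|^2\Big\}.$$

For $y=0$ this is the model of [4, Section 4], except that the uncertain data $T^*a_i$ now come from one common operator. If $\mathcal U$ is convex, then (1), (2) and (4) give $(RBCQ)$ for every Slater system with $m=1$. With two inequalities the situation changes.

**Theorem 10** (i) *The values of $(RP)$ and $(ODP)$ agree for all targets and all Slater systems if and only if $\mathcal U$ is of type I, II or III. Otherwise a positive gap occurs with $m=2$.*

(ii) *Suppose that $\mathcal U$ has at least two elements and that $\|T-I\|\le\rho<1$ for all $T\in\mathcal U$. Then, for $y=0$, there is a sequence of Slater systems with $m=2$ along which the values of $(RP)$ tend to infinity while those of $(ODP)$ stay bounded.*

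**Proof.** (i) Since $(RP)$ has a solution, sufficiency follows from Theorem 2.

Conversely, assume that there is no gap for $m=2$. The dual objective is an infimum of continuous functions of $(T,\lambda)$, so it is upper semicontinuous. It is bounded above by

$$\tfrac12\|x'-y\|^2-\sum_i\lambda_i(\beta_i-h_{a_i}(x')).$$

Hence $(ODP)$ has a solution. Given $x\in A$ and $x^*\in N_A(x)$, take $y=x+x^*$, so that $x$ solves $(RP)$. For a dual solution $(T,\lambda)$, equality of the values implies complementary slackness and shows that $x$ minimizes the Lagrangian. The latter means $x^*=\sum_i\lambda_iT^*a_i$. Thus $(RBCQ)$ holds, and Theorem 3 applies.

(ii) Every $T\in\mathcal U$ is invertible. If $z_0$ solves the nominal system, then $T^{-1}z_0$ is feasible for $(P_T)$. So the value of $(ODP)$ lies between $0$ and $\|z_0\|^2/(2(1-\rho)^2)$. It therefore suffices to find Slater systems with a common nominal solution $z_0$ and with primal values tending to infinity.

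Suppose first that $T_1,T_2\in\mathcal U$ are not proportional. By (LD), there is $\xi$ such that $a=(T_1^*)^{-1}\xi$ and $b=-(T_2^*)^{-1}\xi$ are linearly independent. Choose $z_0$ with $\langle a,z_0\rangle=\langle b,z_0\rangle=-1$. For $s\in[0,1]$ consider the robust system

$$\langle a,Tx\rangle\le-1,\qquad\langle(1-s)a+sb,Tx\rangle\le-1\qquad\forall T\in\mathcal U.$$

For $s=0$, a large negative multiple of $a$ is feasible. For $s=1$ the system is infeasible, because $T_1^*a+T_2^*b=0$. If $x$ is feasible, then $2x$ is a Slater point. So the feasible values of $s$ form a relatively open set, and there is a least infeasible value $s_0>0$. As $s\uparrow s_0$ the primal values tend to infinity, since otherwise a weak cluster point of the solutions would be feasible for $s_0$.

In the remaining case $\mathcal U=\Theta T_0$ with $T_0\in\mathcal U$ and $0<\tau_1:=\min\Theta<\tau_2:=\max\Theta$. Take orthonormal functions $e_1,e_2$, let $s>0$, and consider

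$$\langle e_1,Tx\rangle\ge1,\qquad\langle e_1-se_2,Tx\rangle\le1\qquad\forall T\in\mathcal U.$$

The nominal system is solved by $z_0=e_1$. In terms of $z=T_0x$, the robust system reads $\langle e_1,z\rangle\ge1/\tau_1$ and $\langle e_1-se_2,z\rangle\le1/\tau_2$. It has a Slater point, and it forces

$$\langle e_2,z\rangle\ge\frac1s\Big(\frac1{\tau_1}-\frac1{\tau_2}\Big).$$

The primal values therefore tend to infinity as $s\downarrow0$. ■
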